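# On Hardness of Approximating the Edge Metric Dimension of Graphs with Metric Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, unless P = NP, the edge metric dimension cannot be approximated in polynomial time within $(1-\varepsilon)\ln n$ for any fixed $\varepsilon>0$, even on $n$-vertex subcubic graphs of metric dimension two. The same holds with the two dimensions exchanged. We also prove, unconditionally, that the entropy greedy algorithm for the edge metric dimension has worst-case ratio $\ln n-\Theta(\ln\ln n)$ on graphs of metric dimension two.

**Keywords:** Edge metric dimension · Metric dimension · Hardness of approximation · Greedy algorithm

## 1 Introduction

The metric dimension goes back to Slater [15] and to Harary and Melter [4]. Its edge version is due to Kelenc et al. [9].

Let $G=(V,E)$ be a simple connected graph with $n$ vertices and $m$ edges. For an edge $uv$, put $d(w,uv)=\min\{d(w,u),d(w,v)\}$. A vertex $w$ *distinguishes* two vertices, or two edges, if their distances from $w$ differ. A vertex set is a *metric generator* if its members distinguish all pairs of vertices, and an *edge metric generator* if they distinguish all pairs of edges. The minimum sizes of such sets are the *metric dimension* $\dim(G)$ and the *edge metric dimension* $\dim_e(G)$. We write MDP and EMDP for the two minimization problems. A graph is *subcubic* if its maximum degree is at most three.

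Khuller et al. [10] approximated the MDP through set cover. Hauptmann et al. [6] obtained the ratio $1+\ln n+\ln\log_2 n$ with the entropy method of Berman et al. [1]. They also excluded the ratio $(1-\varepsilon)\ln n$ on general graphs unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. For subcubic graphs, Hartung and Nichterlein [5] proved W[2]-completeness and excluded the ratio $o(\log n)$ unless P = NP. Their result does not determine the leading constant.

Kelenc et al. [9] showed that the EMDP is NP-hard and has an $O(\log m)$-approximation. Huang et al. [7] applied the entropy method to it and stated the ratio $1+\ln n+\ln\log_2 n$. Their proof takes the initial entropy to be $\log_2(n!)$, whereas it is $\log_2(m!)$, so the argument gives $1+\ln m+\ln\log_2 m$. On graphs of bounded degree the two bounds differ by $O(1)$. We know of no published logarithmic lower bound for the EMDP.

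Neither dimension is bounded by a constant multiple of the other, by results of Zubrilina [18] and Knor et al. [11]. The latter authors realized every pair of distinct values at least two, and asked for conditions under which $\dim_e(G)<\dim(G)$.

We ask how far the ratio of [7] can be improved when the vertices are as easy to identify as possible. Only paths have metric dimension one, so the first case is $\dim(G)=2$. Already there, and already for subcubic graphs, we show that the leading term $\ln n$ is optimal unless P = NP. Conversely, the MDP is equally hard on subcubic bipartite graphs with $\dim_e(G)=2$. This sharpens the bound of [5] to the optimal constant, on a smaller class. The second term of the ratio can be improved: on graphs of metric dimension two, the worst-case ratio of the algorithm of [7] is $\ln n-\Theta(\ln\ln n)$.

Our construction builds on three earlier ideas. Distances to two vertices serve as plane coordinates, as in [10]. As in [5], a few vertices distinguish all but some designated pairs, and connecting paths are made too long to be used twice. As in [11], the parity of a cycle decides which dimension grows. Our graphs need only two vertices to identify all vertices, or all edges, and their order is linear in the size of an incidence matrix. The latter property gives the sharp constant.

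Section 2 turns a set system into a graph. Section 3 derives the hardness results, including the $\Theta_2^p$-completeness of deciding whether $\dim_e(G)<\dim(G)$. Section 4 analyzes the greedy algorithm.

## 2 Graph Construction

Let $S_1,\dots,S_M$ be sets with union $I=\{1,\dots,N\}$. Split $I$ into a set $I_e$ of *edge-type* elements and a set $I_v$ of *vertex-type* elements. Either may be empty. For $J\subseteq I$, let $\tau(J)$ be the least number of sets $S_j$ that cover $J$.

Each vertex $v$ will be placed at a point $(x(v),y(v))$ of the plane. Paths that cross in this drawing do not share a vertex, so two vertices may occupy the same point. We write $\|v-w\|$ for the $\ell_1$ distance between the points of $v$ and $w$.

**Definition 2.1.** Put $W=5N+5$. The *frame* has one vertex at each integer point of the following segments:

- the *rows* $R_j=[0,W]\times\{4j\}$, for $0\le j\le M$;
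- the two *sides* $\{0,W\}\times[0,4M]$.

Frame vertices at $\ell_1$ distance one are adjacent. The row $R_0$ is the *base*. We name the frame vertices
$$a=(0,0),\quad b=(W,0),\quad c=(0,4M),\quad s_j=(2,4j)\quad(1\le j\le M).$$

**Definition 2.2.** The graph $G$ is obtained from the frame by adding a column, a foot and some ramps for each $i\in I$. Write $X=5i$.

For $i\in I_e$:

- The *column* is a path on new vertices $(X+\frac12,y+\frac12)$, $y=1,\dots,4M+1$. Its lowest vertex is $p_i$.
- The *foot* has new vertices $z_i'=(X,1)$, $z_i=(X+1,1)$ and $q_i=(X+1,2)$. Each of $z_i,z_i'$ is joined to $p_i$ and to the base vertex below it. The vertex $q_i$ is a leaf attached to $z_i$.
- For each $j$ with $i\in S_j$, a *ramp* with two new inner vertices joins $R_j$ to the column. It is the path
$$(X-1,4j),\ (X-1,4j+1),\ (X-\tfrac12,4j+\tfrac32),\ (X+\tfrac12,4j+\tfrac32).$$
- The *test pair* of $i$ is the pair of edges $\{z_ip_i,z_iq_i\}$.

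For $i\in I_v$:

- The *column* is a path on new vertices $(X,y)$, $y=2,\dots,4M+2$. Its lowest vertex is $p_i$.
- The *foot* has a new vertex $z_i=(X,1)$, joined to $p_i$ and to $(X,0)$. It also has the three new inner vertices of the *arch*
$$(X-1,0),\ (X-1,1),\ q_i,\ (X+1,1),\ (X+1,0),$$
where $q_i$ is a second vertex at $(X,1)$.
- For each $j$ with $i\in S_j$, a *ramp* with two new inner vertices joins $R_j$ to the column. It is the path
$$(X-1,4j),\ (X-1,4j+1),\ (X-1,4j+2),\ (X,4j+2).$$
- The *test pair* of $i$ is the pair of vertices $\{z_i,q_i\}$.

The *tower* $K_i$ consists of the column and foot of $i$ and the base vertices $(X-1,0),(X,0),(X+1,0)$. For $j\ge1$, the *comb* $T_j$ consists of the inner vertices of $R_j$ and of the ramps that start on $R_j$. The towers and combs are pairwise disjoint, and no edge joins two different combs.

The graph $G$ is connected and subcubic, and it has at most $40NM$ vertices. Every edge has $\ell_1$ length one, so $d(v,w)\ge\|v-w\|$. The *waste* $\omega(P)$ of a path $P$ from $v$ to $w$ is its total leftward motion plus its total upward motion. The length of $P$ is
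$$|P|=\bigl(x(w)-x(v)\bigr)+\bigl(y(v)-y(w)\bigr)+2\omega(P).\tag{1}$$

For each $i\in I$ and $j\ge1$, the column of $i$ crosses $R_j$ and gives a *crossing pair*. For $i\in I_v$, this pair consists of the two vertices at $(5i,4j)$. For $i\in I_e$, it consists of the two edges with midpoint $(5i+\frac12,4j)$.

**Lemma 2.3.** *A pair of vertices or a pair of edges that is distinguished by neither $a$ nor $b$ is a test pair or a crossing pair.*

*Proof.* We first show that
$$d(a,v)=x(v)+y(v),\qquad d(b,v)=W-x(v)+y(v).\tag{2}$$
The right sides are $\ell_1$ distances, hence lower bounds. For the upper bounds, it suffices that each $v\ne a$ has a neighbor with $x+y$ smaller by one, and each $v\ne b$ has a neighbor with $y-x$ smaller by one.

A neighbor directly below $v$ serves both purposes. Row vertices without such a neighbor use their horizontal neighbors, as does $q_i$ for $i\in I_v$. For $i\in I_e$, the vertex $p_i$ uses $z_i'$ and $z_i$, and the ramp vertex $(X-\frac12,4j+\frac32)$ uses its two neighbors. This covers all vertices and proves (2).

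Thus two undistinguished vertices occupy the same point. They form a test pair or a crossing pair of vertex type.

Define the *anchor* of a non-horizontal edge to be the point of its lower end. Define the anchor of a horizontal edge to be the point $\frac12$ below its midpoint. The distances from $a$ and $b$ to an edge are obtained by substituting its anchor in (2). Hence two undistinguished edges have the same anchor. There are three cases.

*Case 1: both edges are horizontal.* This is impossible, since horizontal edges have distinct midpoints.

*Case 2: neither edge is horizontal.* Whenever two vertices share a point, one of them has no upward edge. So the two edges leave the same vertex upward. The only vertices with two upward edges are the $z_i$ with $i\in I_e$, and we obtain a test pair.

*Case 3: exactly one edge is horizontal.* Its anchor must be occupied by a vertex. Arch edges have anchors at height $\frac12$, where there is no vertex. The horizontal edge of a ramp has anchor $(X,4j+1)$ if $i\in I_e$, and $(X-\frac12,4j+\frac32)$ if $i\in I_v$. In each case that point is unoccupied. A row edge has anchor $(x+\frac12,4j-\frac12)$ with $x$ an integer. Only a vertex of an edge-type column can occupy such a point, and we obtain a crossing pair. □

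**Lemma 2.4.** *The vertex $c$ distinguishes every crossing pair.*

*Proof.* Consider the crossing of $R_j$ with the column of $i$, and put $\delta=5i+4M-4j$. Going down the left side and along $R_j$ reaches the row member of the pair in $\delta$ steps.

Every edge leaving the frame goes vertically upward. So every path from $c$ to the column has waste at least one. By (1), the column member of the pair is at distance at least $\delta+2$ from $c$. □

**Lemma 2.5.** *If $i\in S_j$, then $s_j$ distinguishes the test pair of $i$.*

*Proof.* Let $P$ go from $s_j$ along $R_j$, up the ramp of $i$, and down the column through $p_i$ to $z_i$. Its waste is $\frac32$ if $i\in I_e$, and $2$ if $i\in I_v$.

Any path from $s_j$ to $z_i$ or $q_i$ must leave $T_j$. It therefore climbs a whole ramp, or moves left to the left side, or reaches the right side and later moves back. These motions contribute at least $\frac32$, $2$ and $4$ to its waste, respectively.

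If $i\in I_e$, then $P$ is a shortest path by (1). Hence $d(s_j,p_i)<d(s_j,z_i)<d(s_j,q_i)$, and the two test edges are distinguished.

If $i\in I_v$, a path to $q_i$ must also climb from the base onto the arch. Its waste is then at least $\frac52$. Since $q_i$ and $z_i$ occupy the same point, (1) gives $d(s_j,q_i)>|P|\ge d(s_j,z_i)$. □

**Lemma 2.6.** *A shortest path from a vertex $w$ to $z_i$ meets no comb that does not contain $w$.*

*Proof.* Otherwise the path enters some comb $T_j$ from a vertex $v$ on a side or a column. Let $Q$ be its subpath from $v$ to $z_i$.

We have $d(v,z_i)\le\|v-z_i\|+2$. Indeed, if $v$ is on the column of $i$, we descend directly to $z_i$. Otherwise we descend to the base, follow it, and climb the edge below $z_i$. When descending an edge-type column, we pass through the side of its foot that faces $z_i$.

The path $Q$ leaves $T_j$ at a vertex $v'\ne v$. If $v'$ is on a column, then $Q$ has climbed a whole ramp, of height at least $\frac32$. Since $z_i$ is lower than $v$, this gives $|Q|\ge\|v-z_i\|+3$.

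If $v'$ is on a side, then $v$ is not on that side, because each side contains only one neighbor of $T_j$. Both $v$ and $z_i$ are then at horizontal distance at least four from that side. Hence $|Q|\ge\|v-z_i\|+8$.

In both cases $Q$ is not a shortest path, a contradiction. □

For $i\in I_e$ the vertex $q_i$ is a leaf, which gives the following criterion.

$(*)$ *A vertex $w\ne q_i$ distinguishes the test pair of $i\in I_e$ if and only if some shortest path from $w$ to $z_i$ passes through $p_i$.*

**Lemma 2.7.** *If $w$ distinguishes the test pair of $i$, then $w\in K_i$, or $w\in T_j$ for some $j$ with $i\in S_j$.*

*Proof.* Suppose that $w$ lies in none of these sets. By Lemma 2.6, no shortest path from $w$ to $z_i$ enters $K_i$ by a ramp. So every such path first meets $K_i$ at one of the vertices $v^\pm=(5i\pm1,0)$.

Let $i\in I_e$. Then $d(v^-,z_i)=3=\|v^--p_i\|$ and $d(v^+,z_i)=1$. Hence no shortest path from $v^-$ or $v^+$ to $z_i$ passes through $p_i$. By $(*)$, the test pair is not distinguished.

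Let $i\in I_v$. Every path from $w$ to $q_i$ also contains $v^-$ or $v^+$. Both $z_i$ and $q_i$ are at distance two from each of $v^-,v^+$. So both are at distance $2+\min\{d(w,v^-),d(w,v^+)\}$ from $w$. □

**Theorem 2.8.** *The graph $G$ is subcubic, has at most $40NM$ vertices, and satisfies*
$$\tau(I_e)\le\dim_e(G)\le\tau(I_e)+3,\qquad \tau(I_v)\le\dim(G)\le\tau(I_v)+3.$$
*If $I_v=\emptyset$, then $\dim(G)=2$. If $I_e=\emptyset$, then $G$ is bipartite and $\dim_e(G)=2$.*

*Proof.* Given a cover of $I_e$, take $a,b,c$ and the vertices $s_j$ of its sets. By Lemmas 2.3–2.5 they form an edge metric generator.

Conversely, take an edge metric generator. Replace each member lying in a comb $T_j$ by $S_j$, and each member lying in a tower $K_i$ by any set containing $i$. Discard the other members. By Lemma 2.7 the resulting sets cover $I_e$. The same two arguments apply to $I_v$ and metric generators.

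If $I_v=\emptyset$, all test pairs and crossing pairs consist of edges, so $\{a,b\}$ is a metric generator by Lemma 2.3. If $I_e=\emptyset$, they all consist of vertices, so $\{a,b\}$ is an edge metric generator. In that case all points are integral, and the parity of $x+y$ gives a bipartition. Neither dimension equals one, because $G$ is not a path [9,10]. □

## 3 Hardness Analysis

To keep the constant in front of $\ln n$, we need hard set cover instances with few sets. The reduction of Feige [3] and Moshkovitz [12] provides them. Since the number of sets is not part of their headline statements, we repeat the argument.

A *projection game* is a bipartite graph with a map $\pi_e$ from left labels to right labels on each edge $e$. Its *value* is the largest fraction of edges $e$ for which a labeling of the vertices agrees with $\pi_e$. We use two known facts.

**(F1)** For biregular projection games with at most $s$ vertices, edges and labels, it is NP-hard to distinguish value $1$ from value at most $(\ln s)^{-3}$. This follows from [2, Corollary 1.4], whose games are parallel repetitions of the biregular games of [13].

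**(F2)** For each $\gamma>0$ there is a constant $D$ with the following property. For large $s$ and $u\ge s$, one can construct in time polynomial in $u$ a family of $s$ partitions of $\{1,\dots,u\}$, each into $D$ parts, such that every cover by parts from distinct partitions has more than $(1-\gamma)D\ln u$ parts. See [14] and [12].

**Lemma 3.1** ([2,3,12])**.** *Fix $0<\alpha<1$. Given an integer $t$ and a set system with $M\le N^\alpha$, it is NP-hard to distinguish $\tau(I)\le t$ from $\tau(I)>(1-\alpha)t\ln N$.*

*Proof.* Take a game from (F1), and let $t$ be its number of left vertices. Apply (F2) with $\gamma=\alpha/3$ and $u=s^R$, where $R$ is a large constant. Index partitions by right labels.

For each tuple $\beta=(e_1,\dots,e_D)$ of edges with a common right end, repetitions allowed, create the elements $\{\beta\}\times\{1,\dots,u\}$. Create one set for each left vertex $v$ and label $\sigma$. Whenever $e_h$ has left end $v$, this set contains the $h$-th part of partition $\pi_{e_h}(\sigma)$ in the copy belonging to $\beta$. A labeling of value $1$ gives a cover by $t$ sets. In particular, the game can be rejected at once if some element lies in no set.

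Suppose that a cover has at most $(1-2\gamma)t\ln u$ sets. It assigns a list of labels to each left vertex. By biregularity and Markov's inequality, for at least a $\gamma$ fraction of the tuples the $D$ lists have total size at most $(1-\gamma)D\ln u$. By (F2), each such tuple has two positions whose lists contain labels with equal projections. One fixed pair of positions works for at least a $\gamma/D^2$ fraction of all tuples.

Label each left vertex randomly from its list. Label each right vertex by choosing a random incident edge and projecting an independent random label from the list at its left end. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $\gamma/(D^4\ln^2u)$, which exceeds $(\ln s)^{-3}$ for large $s$.

Finally, $M\le s^2$ and $s^R\le N\le s^{R+D}$. For large $R$ we get $M\le N^\alpha$ and $(1-2\gamma)\ln u\ge(1-\alpha)\ln N$. □

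**Theorem 3.2.** *Fix $0<\varepsilon<1$. Unless P = NP, neither of the following problems has a polynomial-time $(1-\varepsilon)\ln n$-approximation:*

1. *the EMDP on subcubic graphs of metric dimension two;*
2. *the MDP on subcubic bipartite graphs of edge metric dimension two.*

*Proof.* Apply Lemma 3.1 with $\alpha=\varepsilon/5$. We may assume that $N$ is large and $t\ge3/\alpha$, since other instances can be decided by exhaustive search. Build $G$ with $I_e=I$ for the first problem, and with $I_v=I$ for the second. Then $n\le40N^{1+\alpha}\le N^{1+2\alpha}$.

If $\tau(I)\le t$, then by Theorem 2.8 the assumed algorithm returns a generator of size at most
$$(1-\varepsilon)(t+3)\ln n\le(1-5\alpha)(1+\alpha)(1+2\alpha)\,t\ln N\le(1-\alpha)\,t\ln N.$$
In the other case of Lemma 3.1, every generator is larger than this. The algorithm would therefore separate the two cases. □

Allowing time that depends arbitrarily on the optimum does not give a ratio bounded in terms of the optimum.

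**Corollary 3.3.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $f,g$ be computable functions. For neither problem in Theorem 3.2 can optimum at most $k$ be distinguished from optimum greater than $g(k)$ in time $f(k)n^{O(1)}$.*

*Proof.* Karthik et al. [8] proved this statement for dominating set, which is a special case of set cover. Theorem 2.8 changes the optimum by at most three. □

We next turn to the question of Knor et al. [11]. The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries.

**Corollary 3.4.** *Deciding whether $\dim_e(G)<\dim(G)$ is $\Theta_2^p$-complete, even for subcubic graphs. In particular, this property is in neither NP nor coNP unless NP = coNP.*

*Proof.* Binary search with an NP oracle computes both dimensions, which gives membership.

Given graphs $F_1,F_2$ with vertex cover numbers $\tau_1,\tau_2$, deciding whether $\tau_1\le\tau_2$ is $\Theta_2^p$-complete [17]. Let $I_e$ be the edge set of eight disjoint copies of $F_1$. Let $I_v$ be the edge set of eight disjoint copies of $F_2$ and four further isolated edges. For each vertex of these graphs, take the set of its incident edges. Theorem 2.8 gives
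$$8\tau_1\le\dim_e(G)\le8\tau_1+3,\qquad 8\tau_2+4\le\dim(G)\le8\tau_2+7.$$
Thus $\dim_e(G)<\dim(G)$ exactly when $\tau_1\le\tau_2$. □

## 4 Analysis of the Greedy Algorithm

A set $\Gamma\subseteq V$ splits $E$ into classes $E_1,E_2,\dots$ of edges that no member of $\Gamma$ distinguishes. Its *entropy* is $H(\Gamma)=\sum_i\log_2(|E_i|!)$. For $A\subseteq V$, put $\Delta_AH(\Gamma)=H(\Gamma)-H(\Gamma\cup A)$. The algorithm of [7] can be written as follows.

**Algorithm 1**

1. Start with $\Gamma=\emptyset$.
2. While $H(\Gamma)>0$, add a vertex $v$ of maximum *gain* $\Delta_{\{v\}}H(\Gamma)$.
3. Output $\Gamma$.

The next lemma contains the properties of $H$ used in [1,7]. We include a short proof.

**Lemma 4.1.** *The quantity $\Delta_AH(\Gamma)$ is either zero or at least one, and it does not increase when $\Gamma$ grows. For $A\neq\emptyset$, the maximum gain at $\Gamma$ is at least $\Delta_AH(\Gamma)/|A|$.*

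*Proof.* Let $P_\Gamma$ be the group of permutations of $E$ that preserve each class of $\Gamma$. Then $H(\Gamma)=\log_2|P_\Gamma|$ and $P_{\Gamma\cup A}=P_\Gamma\cap P_A$. Hence
$$\Delta_AH(\Gamma)=\log_2[P_\Gamma:P_\Gamma\cap P_A].$$
This index is a positive integer, and it cannot increase when $P_\Gamma$ is replaced by a subgroup. Adding the members of $A$ one at a time now gives $\Delta_AH(\Gamma)\le\sum_{v\in A}\Delta_{\{v\}}H(\Gamma)$. □

The upper bound uses a refinement in the spirit of Slavík's analysis of greedy set cover [16].

**Lemma 4.2.** *Fix an integer $r\ge2$. On graphs with $\dim(G)\le r$, Algorithm 1 has ratio at most $\ln n-\ln\ln n+O_r(1)$.*

*Proof.* Put $k=\dim_e(G)$. The algorithm is exact if $k=1$, so assume that $k\ge2$ and that $n$ is large.

Let $B$ be a metric generator with $|B|\le r$. The distance vectors from $B$ of adjacent vertices differ by at most one in each coordinate, so $m\le3^rn$. If an edge has distance vector $\xi$, both its ends have vectors in $\xi+\{0,1\}^B$. Each class of $B$ therefore has at most $4^r$ edges, and $H(B)\le2rm$.

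Let $h_t$ be the entropy after $t$ steps, with $h_t=0$ after termination. Lemma 4.1 with $A=B$ gives
$$h_{t+1}-H(B)\le(1-1/r)\bigl(h_t-H(B)\bigr).$$
Since $h_0\le m\log_2m$, after $t_0=\lceil r\ln\log_2m\rceil$ steps the entropy is at most $Cn$, where $C=(2r+1)3^r$.

Lemma 4.1 with a minimum edge metric generator gives
$$h_{t+1}\le(1-1/k)h_t\le e^{-1/(k-1/2)}h_t.$$
After another $\lceil(k-\frac12)\ln(Cn/k)\rceil$ steps, the entropy is at most $k$. Each step gains at least one, so at most $k$ steps remain. The ratio is therefore at most
$$\frac{t_0}{k}+\Bigl(1-\frac1{2k}\Bigr)\ln\frac{Cn}{k}+2=\ln n-\ln k-\frac{\ln n-2t_0}{2k}+O_r(1).$$
For large $n$ we have $2t_0\le\frac12\ln n$. The inequality $\ln k+\lambda/k\ge1+\ln\lambda$, with $\lambda=\frac14\ln n$, completes the proof. □

For the lower bound we hide a small cover among random sets. The main point is to control the entropy contributed by edges outside the test pairs.

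**Lemma 4.3.** *For every large $n$ there is a subcubic graph of metric dimension two, with at most $n$ vertices, on which Algorithm 1 has ratio at least $\ln n-23\ln\ln n-O(1)$, however ties are broken.*

*Proof.* Put
$$N=\Bigl\lfloor\frac{n}{100\ln^8n}\Bigr\rfloor,\quad L=\ln N,\quad k=\lceil L^4\rceil,\quad M_0=\lceil L^8\rceil,\quad t=\lfloor k(L-15\ln L)\rfloor.$$

*Step 1: the decoys.* Choose $M_0$ subsets of $I$, called *decoys*, by including each element in each decoy independently with probability $\theta=(1+4/L)/k$. With probability tending to one, the following hold.

(a) Every element lies in at least $(1+3/L)M_0/k$ decoys.

(b) Any $t$ decoys leave at least $L^{14}$ elements uncovered.

For (a), the Chernoff bound gives failure probability $e^{-\Omega(L^2)}$ for each of the $e^L$ elements. For (b), a fixed choice of $t$ decoys leaves on average
$$N(1-\theta)^t\ge Ne^{-(\theta+\theta^2)t}\ge e^{-5}L^{15}$$
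elements uncovered. It fails with probability $e^{-\Omega(L^{15})}$, and there are at most $2^{M_0}$ choices. Fix decoys satisfying (a) and (b).

*Step 2: the planted cover.* Partition $I$ into *planted sets* $O_1,\dots,O_k$ by assigning the elements independently and uniformly. Build $G$ from the decoys and the planted sets, with $I_e=I$. By Theorem 2.8, it has at most $40N(M_0+k)\le n$ vertices, $\dim(G)=2$ and $\dim_e(G)\le k+3$.

Call a vertex *planted* if it lies in the comb of a planted set, and let $V_0$ be the set of all other vertices. For $\Gamma\subseteq V$, let $U(\Gamma)$ be the set of elements whose test pair no member of $\Gamma$ distinguishes.

The induced graph $G[V_0]$ does not depend on the random partition. By Lemma 2.6 and $(*)$, neither does $U(A)$ for $A\subseteq V_0$. By Lemma 2.7 and (a), the elements whose test pairs are distinguished by a given vertex of $V_0$ all lie in one decoy. So (b) gives $|U(A)|\ge L^{14}$ whenever $|A|\le t$. We may therefore fix a partition with the following property.

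(c) For all $A\subseteq V_0$ with $|A|\le t$ and all $j\le k$, we have $|O_j\cap U(A)|\le(1+1/L)|U(A)|/k$.

Indeed, there are $e^{O(L^6)}$ pairs $(A,j)$, and each fails with probability $e^{-\Omega(L^8)}$ by the Chernoff bound.

*Step 3: the run of the algorithm.* By Lemmas 2.3, 2.4 and 2.7, the classes of $\{a,b,c\}$ are the test pairs and singletons. Hence
$$H(\Gamma)=|U(\Gamma)|+\eta(\Gamma),\qquad\text{where }\eta(\Gamma)=\Delta_{\{a,b,c\}}H(\Gamma).$$
By Lemma 4.1, $\eta$ never increases, and it is either zero or at least one. Initially $\eta\le m\log_2m\le e^{2L}$.

We show by induction that, as long as $|\Gamma|\le t$, the current set $\Gamma$ has at most $7L^2$ planted vertices and the algorithm does not stop. Assume the bound on planted vertices holds for $\Gamma$, and put $A=\Gamma\cap V_0$. By Lemma 2.7 and (c),
$$|U(\Gamma)|\ge(1-14L^2/k)|U(A)|\ge(1-14/L^2)|U(A)|>0.$$
So the algorithm takes another step. Let $g$ be its gain.

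By (a), some decoy contains at least $(1+3/L)|U(\Gamma)|/k$ elements of $U(\Gamma)$. Lemma 2.5 and the monotonicity of $\eta$ give
$$g\ge(1+3/L)\frac{|U(\Gamma)|}{k}\ge(1+2/L)\frac{|U(A)|}{k}.$$

Suppose the chosen vertex is planted. By Lemma 2.7 and (c), it lowers $|U(\Gamma)|$ by at most
$$(1+1/L)\frac{|U(A)|}{k}\le\frac{L+1}{L+2}\,g.$$
It therefore lowers $\eta$ by at least $g/(L+2)>0$. In particular, $\eta(\Gamma)\ge1$ before the step. Since $g\ge\eta(\Gamma)/3$ by Lemma 4.1, the step multiplies $\eta$ by at most $1-\frac1{3(L+2)}$.

The same was true of all earlier steps that chose a planted vertex. If this is the $\nu$-th such step, then
$$1\le\exp\Bigl(2L-\frac{\nu-1}{3(L+2)}\Bigr).$$
Thus $\nu\le1+6L(L+2)\le7L^2$, which completes the induction.

The output has more than $t$ vertices, so the ratio is at least
$$\frac{t}{k+3}\ge L-15\ln L-1\ge\ln n-23\ln\ln n-O(1).\qquad\square$$

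**Theorem 4.4.** *For each fixed integer $r\ge2$, the worst-case ratio of Algorithm 1 over graphs with at most $n$ vertices and metric dimension at most $r$ is $\ln n-\Theta(\ln\ln n)$. The same holds over subcubic graphs of metric dimension two.*

*Proof.* Combine Lemmas 4.2 and 4.3. □
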